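# How deep can a network be before PAC-Bayes fails?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest depth at which the Gaussian prior of an infinitely wide, fully connected network supports a useful PAC-Bayes guarantee. With $n$ observations and $L\gg n^2$ identically distributed layers, no bound built from the mean empirical risk and a divergence to the prior improves on constant classifiers. This holds for every non-linear activation and every bias variance, under a mild condition on the inputs. The order $n^2$ is sharp, and we identify the critical constant. At the edge of chaos, guarantees are already lost beyond depth of order $n$. The optimum lies at a distance of order $L^{-1/2}$ inside the ordered phase. There the guarantee converges to the Bayes risk for all $L=o(n^2)$, although the kernel of the prior converges to a constant.

## 1 Introduction

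A PAC-Bayes bound certifies a randomised predictor by comparing it with a prior chosen before seeing the data. Picard-Weibel et al. (2025) showed that, for a broad class of such bounds, the best certificate is determined by the law of the empirical risk under the prior. A good certificate then requires enough prior mass on good predictors.

They drew a pessimistic conclusion for deep learning. An infinitely wide network with Gaussian weights is a Gaussian process (Lee et al., 2018), whose kernel degenerates as the depth grows (Poole et al., 2016; Schoenholz et al., 2017; Hayou et al., 2019). Their Section 6 argues informally that such a prior ignores the input and must give loose or vacuous bounds. However, the mass that a bound requires is exponentially small in the sample size, so a nearly degenerate prior may still supply it. The argument therefore leaves open the depth at which certification fails.

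Earlier work gives partial indications. Gaussian process priors were used in PAC-Bayes bounds by Seeger (2002), and network kernels by Valle-Pérez et al. (2019). For regression with a standard residual network and a fixed sample, Hayou et al. (2021) proved that the relative entropy of the Bayesian posterior grows at least linearly with depth. Also for a fixed sample, Xiao et al. (2020) found that the tangent kernel predictor decays exponentially in the chaotic phase, as $1/L$ at the edge of chaos, and not at all in the ordered phase. Liang and Tran-Bach (2022) represented deep kernels by branching processes. For centred activations, they showed that logarithmic depth brings the Gram matrix close to the identity, which is the mechanism behind the first row of the table below. These results do not determine the best certificate over all posteriors when depth and sample size grow together.

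We solve this problem for binary classification. The best guarantee, over all posteriors and all valid bounds in the class of Picard-Weibel et al., behaves as follows.

| Initialisation | Tends to the Bayes risk if | No better than a constant classifier if |
|---|---|---|
| Chaotic phase | $L\le c\log n$ | $L\ge C\log n$ |
| Edge of chaos | $L\ll n$ | $L\gg n$ |
| Ordered phase | $L\ll n$ | $L\gg n$ |
| Distance $L^{-1/2}$ inside the ordered phase | $L\ll n^2$ | $L\gg n^2$ |

Our main lower bound shows that the last row cannot be improved, even when the bias variance is tuned to $n$, $L$ and the data distribution. For activations such as ReLU and tanh, the best tuning has a sharp transition at $L=\tau_c n^2$, and we give a variational formula for $\tau_c$.

**Structure.** Section 2 describes the data and the prior. Section 3 reduces the whole class of bounds to one quantity. Section 4 establishes the quadratic limit and the table above, and Section 5 computes the limiting guarantees and $\tau_c$. Section 6 discusses the consequences, and Section 7 the limitations. The longer proofs are in the appendix.

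## 2 Notation and setting

**Notation.** We write $\pi[f]$ for the mean of $f$ under $\pi$, $\mathrm{KL}$ for the relative entropy, and $\Phi$ for the standard normal distribution function. Let $\mathrm{kl}(r,p)$ be the relative entropy between Bernoulli laws, and $\mathrm{kl}^{-1}(r,c)=\max\{p\in[r,1]:\mathrm{kl}(r,p)\le c\}$. The Legendre representation of $\mathrm{kl}$ gives the standard identity

$$\mathrm{kl}^{-1}(r,c)=\inf_{\eta>0}\frac{1-e^{-\eta r-c}}{1-e^{-\eta}}.\tag{1}$$

For $r\le p\le p'$ one has $\mathrm{kl}(r,p')\ge \mathrm{kl}(r,p)+\mathrm{kl}(p,p')$. Pinsker's inequality then yields

$$\mathrm{kl}(r,p')\ge \mathrm{kl}(r,p)+2(p'-p)^2,\qquad \mathrm{kl}^{-1}(r,c+c')\le \mathrm{kl}^{-1}(r,c)+\sqrt{c'/2}.\tag{2}$$

**Setting.** We observe $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)$, with $x$ on the unit sphere of $\mathbb R^d$ and $y\in\{-1,1\}$. A further independent copy is denoted by $(x',y')$. Let $p_*$ be the Bayes risk, and let $p_0=\min\{\mathbb P(y=1),\mathbb P(y=-1)\}$ be the risk of the best constant classifier. Throughout, we exclude inputs that nearly repeat, since these could be learnt by memorisation.

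**Assumption 1.** The quantity $\mathcal E=\mathbb E\big[(1-|\langle x,x'\rangle|)^{-1}\big]$ is finite.

This holds, for instance, if $d\ge4$ and $x$ has a bounded density on the sphere.

**The prior.** Let $\phi$ be a non-affine activation whose coefficients in the orthonormal Hermite basis satisfy $\sum_k\hat\phi_k^2=1$. The network begins with a linear layer with standard Gaussian weights. Each of the next $L$ layers applies $\phi$, then an affine map whose centred Gaussian biases have variance $v\in[0,1)$ and whose weights have variance $(1-v)/\text{width}$. A network whose pre-activation variance sits at a positive fixed point takes this form after rescaling $\phi$.

At infinite width, the output is a centred Gaussian process with covariance $K_L(\langle x,x'\rangle)$ (Daniely et al., 2016; Lee et al., 2018). Here $K_L$ is the $L$-th iterate of

$$\kappa(u)=v+(1-v)\sum_{k\ge0}\hat\phi_k^2u^k=:\sum_{k\ge0}\kappa_ku^k.$$

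We take this process as the definition of the prior $\pi_{\rm p}$. The network is *ordered* if $\kappa'(1)<1$, at the *edge of chaos* if $\kappa'(1)=1$, and *chaotic* otherwise. We measure the non-linearity of $\phi$ by

$$\nu=\frac{\sum_{k\ge2}\hat\phi_k^2}{\sum_{k\ge1}\hat\phi_k^2}\in(0,1].$$

For ReLU, $\nu\approx0.27$.

A predictor $\gamma$ with output $f_\gamma$ incurs the loss $\mathbf 1\{yf_\gamma(x)\le0\}$. Its empirical and population risks are $R(\gamma)$ and $\tilde R(\gamma)$.

## 3 Optimal PAC-Bayes generalisation bounds

We work with the class of bounds studied by Picard-Weibel et al. (2025).

**Definition 1.** A bound is *admissible* at sample size $n$ if it meets two conditions.

1. It has the form $B(\pi)=b\big(\pi[R],\pi_{\rm p}[D(\mathrm d\pi/\mathrm d\pi_{\rm p})]\big)$ for $\pi\ll\pi_{\rm p}$, and is infinite otherwise. Here $D$ is convex and $b$ is non-decreasing in both arguments.
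2. There is $\delta<1$ such that, for every i.i.d. learning problem with a $\{0,1\}$-valued loss and every prior, with probability at least $1-\delta$ we have $\pi[\tilde R]\le B(\pi)$ for all $\pi$.

One example, for $n\ge8$, is the bound $\mathrm{kl}^{-1}\big(\pi[R],(\mathrm{KL}(\pi,\pi_{\rm p})+\log(2\sqrt n/\delta))/n\big)$ of Maurer (2004). Dropping its logarithmic term and optimising over the posterior, we define

$$G_n=\inf_\pi\ \mathrm{kl}^{-1}\Big(\pi[R],\frac{\mathrm{KL}(\pi,\pi_{\rm p})}n\Big)=\inf_{\eta>0}\frac{1-Z(\eta)^{1/n}}{1-e^{-\eta}},\qquad Z(\eta)=\pi_{\rm p}\big[e^{-\eta nR}\big].\tag{3}$$

The second expression follows from (1) and the Gibbs variational principle, as in Catoni (2007).

**Proposition 1.** *For every prior and every sample, each admissible bound satisfies*

$$\inf_\pi B(\pi)\ge G_n-\sqrt{2\log(2n+2)/n}.$$

*Maurer's bound satisfies $\inf_\pi B(\pi)\le G_n+\sqrt{\log(2\sqrt n/\delta)/(2n)}$.*

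Foong et al. (2021) proved a related limitation for bounds derived from convex comparator functions. Proposition 1 does not depend on how the bound was derived, and it allows us to study $G_n$ alone.

Consider a sequence of priors indexed by $n$, with the data distribution fixed. We say that PAC-Bayes *succeeds* if $G_n\to p_*$ in probability, and that it *fails* if $(p_0-G_n)_+\to0$ in probability. Success means that Maurer's bound certifies the Bayes risk. Failure means that no admissible bound, with any posterior, certifies an advantage over constant classifiers.

## 4 Impact of depth on the optimal guarantee

We first identify two ways in which a Gaussian prior can lose the signal in the data. We then show that a deep network cannot avoid both, which gives the quadratic limit. Finally, we balance the two losses to reach that limit.

### 4.1 Two ways of losing the signal

Define

$$Q_L=1-K_L(0),\qquad t_L=\log\frac1{Q_L},\qquad H_L(u)=\frac{K_L(u)-K_L(0)}{Q_L}=\sum_{j\ge1}h_ju^j.$$

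The coefficients $h_j$ depend on $L$, are non-negative and sum to one. Dividing the output by $\sqrt{Q_L}$ does not change the classifier, so we may write

$$f_\gamma(x)=\sigma\xi+\sum_{j\ge1}\sqrt{h_j}\,\langle W_j,x^{\otimes j}\rangle,\qquad \sigma^2=\frac{1-Q_L}{Q_L}.\tag{4}$$

Under the prior, $\gamma=(\xi,W_1,W_2,\dots)$ has independent standard Gaussian entries.

When $t_L$ is large, the offset $\sigma\xi$ dominates and the classifier is nearly constant. When $H_L$ is small on $[0,1)$, the series behaves like white noise. The next lemma gives the scale at which each effect matters.

**Lemma 1.** *The following hold for any prior of the form (4).*

*(a) If $t_L\ge2n$, then $\mathbb E(p_0-G_n)_+\le2/\sqrt n$.*

*(b) With $\omega=n\,\mathbb E H_L(|\langle x,x'\rangle|)$, we have $\mathbb E(p_0-G_n)_+\le2\omega^{1/3}+1/(2\sqrt n)$.*

*(c) PAC-Bayes succeeds if $Q_L$ stays bounded away from $1$, $t_L=o(n)$, and $nh_j\to\infty$ for every $j\ge1$.*

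### 4.2 A quadratic limit on depth

As observed by Liang and Tran-Bach (2022), $K_L$ is the generating function of the $L$-th generation of a Galton–Watson process. Thus $Q_L$ is a survival probability. It decreases to a limit $Q_\infty$, which is positive exactly in the chaotic phase. Put

$$\varepsilon_L=1-Q_{L+1}/Q_L.$$

Part (a) of the next lemma is the key inequality. It says that the kernel can keep correlations between distinct inputs only by inflating the offset.

**Lemma 2.** *For every $v\in[0,1)$, $L\ge1$ and $u\in[0,1)$:*

*(a) $\displaystyle H_L(u)\le\frac{4(1+t_L)}{\nu L(1-u)}$.*

*(b) If $\kappa'(1)\le1$, then $\displaystyle H_L(u)\le\frac{4\varepsilon_L}{\nu(1-u)}$.*

*(c) $\displaystyle H_L(u)\le\frac{e^{-\nu Q_\infty L/4}}{1-u}$.*

**Theorem 1.** *For every non-affine activation, every bias variance, and all $n,L\ge1$,*

$$\mathbb E(p_0-G_n)_+\le5\Big(\frac{\mathcal E\,n^2}{\nu L}\Big)^{1/3}+\frac2{\sqrt n}.$$

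*In particular, PAC-Bayes fails whenever $\nu L/n^2\to\infty$, even if $\phi$ and $v$ vary with $n$.*

*Proof.* If $t_L\ge2n$, apply Lemma 1(a). Otherwise Lemma 2(a) gives $\omega\le12\,\mathcal En^2/(\nu L)$. Lemma 1(b) concludes, because $2\cdot12^{1/3}<5$. ∎

### 4.3 Priors that reach the limit

For the matching results we need an activation that has an edge of chaos.

**Assumption 2.** The activation is fixed, with $\hat\phi_1\ne0$ and $1\le\sum_kk\hat\phi_k^2<\infty$. Let $\kappa_*$ be the map $\kappa$ at the value of $v$ for which $\kappa'(1)=1$. For some $c_*>0$ and $\alpha\in(0,1]$,

$$\kappa_*(u)-u\sim c_*(1-u)^{1+\alpha}\quad\text{as }u\uparrow1.$$

Normalised ReLU satisfies this with $\alpha=1/2$. Its edge of chaos is $v=0$, where $\kappa_*(u)=\big(\sqrt{1-u^2}+(\pi-\arccos u)u\big)/\pi$. Normalised tanh satisfies it with $\alpha=1$, since $0<\kappa_*''(1)<\infty$.

We parametrise the bias variance by the signed distance to the edge of chaos, $\beta=-\log\kappa'(1)$. Then $1-\kappa=e^{-\beta}(1-\kappa_*)$, and the ordered phase is $\beta>0$.

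**Theorem 2.** *Suppose that Assumption 2 holds and that $L\to\infty$ with $n$.*

*(i) Fix $\beta<0$, with $v>0$. There are $c,C>0$ such that PAC-Bayes succeeds if $L\le c\log n$ and fails if $L\ge C\log n$.*

*(ii) Fix $\beta\ge0$. PAC-Bayes succeeds if $L/n\to0$ and fails if $L/n\to\infty$.*

*(iii) Let $\beta=L^{-1/2}$. PAC-Bayes succeeds if $L/n^2\to0$ and fails if $L/n^2\to\infty$.*

The proof shows that learning a fixed polynomial costs a relative entropy of order $t_L+1/\varepsilon_L$. At the edge of chaos, $t_L$ is logarithmic but $1/\varepsilon_L$ is of order $L$. In the ordered phase, $1/\varepsilon_L$ is bounded but $t_L$ is of order $L$. Close to the edge the cost is about $\beta L+1/\beta$, whose minimum is $2\sqrt L$.

## 5 Exact depth requirements near the edge of chaos

At the critical depths, the guarantee converges to a deterministic limit. This limit involves a rescaled kernel that survives the degeneration.

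**Lemma 3.** *Under Assumption 2, there is a unique power series $A(u)=\sum_{j\ge1}A_ju^j$ with non-negative coefficients that converges on $[0,1)$ and solves*

$$A(\kappa_*(u))=A(u)+1.\tag{5}$$

*Every $A_j$ is positive, and $A(u)\le4/(\nu(1-u))$. If $L\to\infty$ and $0\le\beta\to0$, then $h_j/\varepsilon_L\to A_j$ for every $j$.*

Equation (5) is Abel's functional equation. The limit for $\beta=0$ is a classical ratio theorem for branching processes (Athreya and Ney, 1972), and uniqueness of convex solutions is also classical (Kuczma, 1968). We include a proof because we need $\beta$ to vary.

For a polynomial $f$ on the sphere, define

$$\|f\|^2=\inf\Big\{\sum_j\frac{|w_j|^2}{A_j}\ :\ f(x)=w_0+\sum_{j\ge1}\langle w_j,x^{\otimes j}\rangle\Big\}.$$

Both sums run over finitely many $j\ge1$, and $|\cdot|$ is the Euclidean norm. For $c\ge0$, set

$$V(f,c)=\inf_{0<a<1}\frac1a\Big(1-\exp\big(-c+\mathbb E\log[1-a\Phi(-yf(x))]\big)\Big).$$

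**Theorem 3.** *Suppose that Assumption 2 holds, and let $\tau,\bar\beta\in(0,\infty)$. The following limits hold in probability, with infima over polynomials.*

*(i) If $\beta=0$ and $L/n\to\tau$, then*

$$G_n\to\min\Big\{p_0,\ \inf_fV\Big(f,\frac{\alpha\tau}2\|f\|^2\Big)\Big\}.$$

*(ii) If $n\beta\to\bar\beta$ and $L/n^2\to\tau$, then*

$$G_n\to\min\Big\{p_0,\ \inf_fV\Big(f,\frac{\bar\beta\tau}2+\frac{\|f\|^2}{2\bar\beta}\Big)\Big\}.$$

Optimising over $\bar\beta$ turns the penalty in (ii) into $\sqrt\tau\,\|f\|$. This is linear in $\|f\|$, so for large $\tau$ even a very small signal costs more than it gains. The result is a sharp transition. Define

$$\Lambda(a,f)=\mathbb E\log\frac{1-a\Phi(-yf(x))}{1-ap_0},\qquad \sqrt{\tau_c}=\sup_{0<a<1,\ \|f\|>0}\frac{\Lambda(a,f)}{\|f\|}.$$

**Corollary 1.** *Suppose that Assumption 2 holds and $p_*<p_0$. Then*

$$0<\tau_c\le\frac2\pi\,\mathbb EA(|\langle x,x'\rangle|)<\infty,$$

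*and for balanced classes $\tau_c\ge\frac2\pi\mathbb E[yy'A(\langle x,x'\rangle)]$. Moreover, let $L/n^2\to\tau\in(0,\infty)$.*

*(i) If $\tau<\tau_c$, there is a sequence of bias variances for which $G_n$ converges to a limit strictly below $p_0$.*

*(ii) If $\tau\ge\tau_c$, PAC-Bayes fails for every sequence of bias variances.*

## 6 Implications for deep learning priors

Theorem 1 makes the claim of Picard-Weibel et al. rigorous for their whole class of bounds, in the regime $L\gg n^2$. Theorem 2 shows that this regime cannot be enlarged. In parts (ii) and (iii) of that theorem, $K_L\to1$ uniformly on $[-1,1]$, yet the certificate can converge to the Bayes risk. Degeneration of the kernel therefore does not by itself make a bound loose.

The results also separate two criteria for choosing an initialisation. The edge of chaos makes the kernel degenerate as slowly as possible. A slightly ordered network degenerates faster, but it can be certified with about $\sqrt L$ observations instead of $L$. For ReLU, this only requires a bias variance of about $L^{-1/2}$.

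The quadratic limit concerns identically distributed layers, which is the usual setting of the degeneration results. Changing a single layer can remove it.

**Proposition 2.** *Consider a ReLU network with bias variance $1-L^{-2}$ in the second of its $L$ non-linear layers and $0$ in the others. If $L\to\infty$ and $(\log L)/n\to0$, PAC-Bayes succeeds. If $(\log L)/n\to\infty$, PAC-Bayes fails for every layer-dependent choice of bias variances.*

The large bias moves all inputs into a small spherical cap, on which the remaining layers act almost linearly.

## 7 Conclusion

For infinitely wide networks with identically distributed layers, the largest depth that PAC-Bayes can certify is quadratic in the sample size. It results from a trade-off between a diverging random offset and the decorrelation of distinct inputs.

The analysis has several limits. The width is sent to infinity first, and the labels are binary. Theorem 1 is non-asymptotic, but Theorems 2 and 3 fix the data distribution and give no rates. The lower bounds concern admissible certificates for randomised classifiers, so they do not rule out learning by other means, such as the infinitely deep kernel classifiers of Radhakrishnan et al. (2023). It remains open how wide a finite network must be for the quadratic law to apply.

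## A Proofs

Whenever $\eta>0$ is given, we write $a=1-e^{-\eta}$.

### A.1 Proof of Proposition 1

The statement on Maurer's bound follows from (2). For the lower bound, let $\rho$ be the law of $R$ under the prior. By Theorem 1 of Picard-Weibel et al. (2025) and its proof,

$$\inf_\pi B(\pi)=B^{\min}(\rho):=\inf_{g\ge0,\ \rho[g]=1}b\big(\rho[\mathrm{Id}\cdot g],\rho[D(g)]\big).$$

We use a small extension of their coupling argument. Suppose that $X_1\sim\rho_1$ and $X\sim\rho$ satisfy $\mathbb E[X_1\mid X]\le X$. Given a density $g$ for $\rho$, put $g_1(X_1)=\mathbb E[g(X)\mid X_1]$. Then

$$\mathbb E[X_1g_1(X_1)]=\mathbb E[X_1g(X)]\le\mathbb E[Xg(X)],$$

and $\rho_1[D(g_1)]\le\rho[D(g)]$ by Jensen's inequality. Hence $B^{\min}(\rho_1)\le B^{\min}(\rho)$.

Set $\epsilon=\sqrt{\log(2n+2)/(2n)}$, $p=G_n-2\epsilon$ and $r_0=G_n-\epsilon$. It suffices to find such a $\rho_1$ with $B^{\min}(\rho_1)\ge p$. If $p\le0$, take the point mass at $0$ and use validity for the zero loss. Assume now that $p>0$.

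Let $F$ and $F_p$ be the distribution functions of $\rho$ and of $\mathrm{Bin}(n,p)/n$. Choosing the posterior $\pi_{\rm p}(\cdot\mid R\le r)$ in (3) shows that $F(r)\le e^{-n\,\mathrm{kl}(r,G_n)}$ for $r<G_n$. In particular, $q:=\rho([0,r_0))\le1/(2n+2)$, and so $p/(1-q)<r_0$.

We claim that $F(r)\le F_p(r)/2$ for every $r=k/n<r_0$. If $r\le p$, this follows from (2) and the usual estimate $F_p(r)\ge e^{-n\,\mathrm{kl}(r,p)}/(n+1)$. If $r>p$, Markov's inequality gives $F_p(r)\ge1/(n+1)\ge2q$.

Now consider data uniform on $\{1,\dots,N\}$, with a uniform prior on the subsets of size $\lceil pN\rceil$. The loss of a subset is its indicator, so every population risk is at least $p$. When the observations are distinct, the law of the empirical risk is a fixed rescaled hypergeometric law $\rho_1$, with distribution function $F_1$. As $N\to\infty$, it converges to the law of $\mathrm{Bin}(n,p)/n$. For large $N$ we therefore have three properties:

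- The observations are distinct with probability greater than $\delta$, so validity forces $B^{\min}(\rho_1)\ge p$.
- $F_1(k/n)\ge F(k/n)$ whenever $k/n<r_0$.
- $\rho_1[\mathrm{Id}]/(1-q)\le r_0$.

Let $U$ and $U'$ be independent and uniform on $(0,1)$ and $(q,1)$ respectively. Put $X=F^{-1}(U)$. Put $X_1=F_1^{-1}(U)$ if $U\le q$, and $X_1=F_1^{-1}(U')$ otherwise, so that $X_1\sim\rho_1$. In the first case $X_1\le X$. In the second, $\mathbb E[X_1\mid U]\le r_0\le X$. This is the required coupling. ∎

### A.2 Proof of Lemma 1

We begin with two tools. The first is that, for $p\in[0,1]$ and $c\ge0$,

$$Z(\eta)\le e^{nc}(1-ap)^n\ \text{ for all }\eta>0\quad\Longrightarrow\quad G_n\ge p-\sqrt{c/2}.\tag{6}$$

Indeed, the Gibbs variational principle gives $\eta\pi[R]+\mathrm{KL}(\pi,\pi_{\rm p})/n+c\ge-\log(1-ap)$ for all $\pi$ and $\eta$. By (1), $p\le\mathrm{kl}^{-1}(\pi[R],\mathrm{KL}(\pi,\pi_{\rm p})/n+c)$, and (2) yields (6).

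For the second, let $\Sigma$ be an $n\times n$ covariance matrix and $0<\theta\le1/2$. Define

$$I=\Big\{i:\sum_k|\Sigma_{ik}-\mathbf 1_{i=k}|\le\theta\Big\},\qquad\zeta=1-|I|/n.$$

By Gershgorin's theorem, the eigenvalues of the submatrix $\Sigma_I$ lie in $[1-\theta,1+\theta]$. Compare the exponents and determinants in the Gaussian densities, and use $\frac12\log\frac{1+\theta}{1-\theta}\le2\theta$. As measures on $\mathbb R^I$, this gives

$$e^{-2\theta n}\,\mathcal N(0,(1-\theta)\mathrm{Id})\le\mathcal N(0,\Sigma_I)\le e^{2\theta n}\,\mathcal N(0,(1+\theta)\mathrm{Id}).\tag{7}$$

Let $\hat p_0$ be the frequency of the rarer label in the sample. It satisfies $\mathbb E|\hat p_0-p_0|\le1/(2\sqrt n)$.

**(a)** The correlation between $f_\gamma(x_i)$ and $\xi$ is $\sqrt{1-Q_L}$. Their signs therefore differ with probability $\arcsin(\sqrt{Q_L})/\pi\le e^{-n}/2$. Outside a set of prior mass $ne^{-n}/2\le2^{-n}$, the classifier is constant on the sample, and then $R\ge\hat p_0$. Hence

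$$Z(\eta)\le e^{-\eta n\hat p_0}+2^{-n}\le2(1-a\hat p_0)^n,$$

using convexity and $\hat p_0\le1/2$. By (6), $G_n\ge\hat p_0-\sqrt{\log2/(2n)}$, which proves (a).

**(b)** The claim is trivial if $\omega\ge1/64$. Otherwise, take $\Sigma_{ik}=H_L(\langle x_i,x_k\rangle)$ and $\theta=\omega^{2/3}$. The diagonal of $\Sigma$ equals one and $|H_L(u)|\le H_L(|u|)$. Markov's inequality thus gives $\mathbb E\zeta\le\omega/\theta$.

To bound $Z(\eta)$ from above, discard the losses outside $I$. Then use (7) to replace the series in (4) by independent noise of variance $1+\theta$. Given $\xi$, the errors on $I$ are now independent. Their probabilities are $q$ for one label and $1-q$ for the other, for some $q$ depending on $\xi$. These probabilities sum to at least $n(\hat p_0-\zeta)_+$. The inequality of arithmetic and geometric means, with a factor $1$ for each discarded index, gives

$$Z(\eta)\le e^{2\theta n}\big(1-a(\hat p_0-\zeta)_+\big)^n.$$

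By (6), $G_n\ge\hat p_0-\zeta-\sqrt\theta$. Taking expectations proves (b).

**(c)** Fix a polynomial $f(x)=w_0+\sum_{1\le j\le J}\langle w_j,x^{\otimes j}\rangle$. Define a posterior $\pi$ by giving $\sigma\xi$ the law $\mathcal N(w_0,1)$ and shifting each $W_j$, $j\le J$, by $w_j/\sqrt{h_j}$. Under $\pi$ we have $f_\gamma(x)\sim\mathcal N(f(x),2)$, and

$$\mathrm{KL}(\pi,\pi_{\rm p})\le\frac{t_L}2+\frac{1+w_0^2}{2(1-Q_L)}+\sum_{j=1}^J\frac{|w_j|^2}{2h_j}=o(n).$$

By (2) and the law of large numbers, $G_n\le\mathbb E\Phi(-yf(x)/\sqrt2)+o_{\mathbb P}(1)$.

Polynomials are dense in $L^1$ of the law of $x$, and $\Phi$ is Lipschitz. Approximating large multiples of the Bayes classifier therefore brings this expectation arbitrarily close to $p_*$. Conversely, Maurer's bound with $\delta=1/n$ gives $G_n\ge p_*-o_{\mathbb P}(1)$. ∎

### A.3 Proof of Lemma 2

Let $g(s)=1-\kappa(1-s)$, which is increasing and concave with $g(0)=0$. With $T_k=\sum_{i>k}\kappa_i$, we have

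$$\psi(s):=\frac{g(s)}s=\sum_{k\ge0}T_k(1-s)^k,\qquad T_1=\nu T_0.$$

Comparing terms shows that $-\psi'\ge T_1$ and $-\psi'\ge\psi-T_0$. Hence $\psi\le(1+1/\nu)(-\psi')\le(2/\nu)(-\psi')$. Integrating,

$$\log\psi(s)-\log\psi(s')\ge\frac\nu2(s'-s)\qquad(0<s\le s'\le1).\tag{8}$$

Fix $s=1-u$, and let $s_l$ be the $l$-th iterate of $g$ at $s$. The $l$-th iterate at $1$ is $Q_l$, and $H_l(u)=1-s_l/Q_l$.

The increments $\Delta_l=t_{l+1}-t_l=-\log\psi(Q_l)$ are non-negative and non-increasing. So $\varepsilon_l=1-e^{-\Delta_l}$ is non-increasing, and

$$\varepsilon_L\le\Delta_L\le t_L/L.\tag{9}$$

Put $Y_l=\log(Q_l/s_l)$. By (8),

$$Y_l-Y_{l+1}=\log\psi(s_l)-\log\psi(Q_l)\ge\frac\nu2Q_lH_l(u).\tag{10}$$

In particular, $H_l(u)$ is non-increasing in $l$.

**The case $s\ge2Q_\infty$.** Let $k$ be the first index with $Q_k\le s$. For $l<k$, apply (8) to $Q_{l'}\le Q_l$ and let $l'\to\infty$. This gives $\Delta_l\ge\frac\nu2(Q_l-Q_\infty)\ge\nu Q_l/4$, and hence

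$$1/Q_{l+1}=e^{\Delta_l}/Q_l\ge1/Q_l+\nu/4.$$

If $k\ge1$, it follows that $1/s>1/Q_{k-1}\ge k\nu/4$. So $k\le4/(\nu s)$ in all cases. Since $s_L\ge Q_{L+k}\ge(1-\varepsilon_L)^kQ_L$, we obtain

$$H_L(u)\le k\varepsilon_L\le\frac{4\varepsilon_L}{\nu s}.$$

This proves (b), where $Q_\infty=0$. With (9), it also proves (a) in the present case.

**The case $s<2Q_\infty$.** Summing (10) over $l<L$ gives

$$\frac\nu2LQ_LH_L(u)\le Y_0=t_L+\log\frac{Q_L}s\le t_L+\frac{Q_L}s.$$

As $1/Q_L\le2/s$, we get $H_L(u)\le(4t_L+2)/(\nu Ls)$. This completes (a).

**Proof of (c).** Exponentiate (10), using $e^{-z}\le1-z/2$ on $[0,1]$ and $e^{Y_l}H_l(u)=e^{Y_l}-1$. This gives

$$e^{Y_{l+1}}-1\le(1-\nu Q_l/4)(e^{Y_l}-1).$$

The claim follows from $H_L(u)\le e^{Y_L}-1$ and $e^{Y_0}=1/s$. ∎

### A.4 Proof of Theorem 2

**Estimates on $t_L$ and $\varepsilon_L$.** A star marks quantities at $\beta=0$. Assumption 2 gives $(Q^*_{l+1})^{-\alpha}-(Q^*_l)^{-\alpha}\to\alpha c_*$. Therefore

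$$Q_L^*\sim(\alpha c_*L)^{-1/\alpha},\qquad t_L^*=O(\log L),\qquad\varepsilon_L^*\sim\frac1{\alpha L}.\tag{11}$$

In general $g=e^{-\beta}g_*$. Concavity gives $g_*(s)\le s$ and $g_*(zs)\ge zg_*(s)$ for $z\in[0,1]$. For $\beta\ge0$, induction yields $e^{-\beta L}Q_L^*\le Q_L\le\min\{e^{-\beta L},Q_L^*\}$. Thus

$$\beta L\le t_L\le\beta L+O(\log L),\qquad\varepsilon_L=1-e^{-\beta}\frac{g_*(Q_L)}{Q_L}\ge1-e^{-\beta}.\tag{12}$$

**A lower bound on $h_j$.** In all three parts, $\kappa_0$, $\kappa_1$ and some $\kappa_k$ with $k\ge2$ stay bounded away from zero. Fix $j\ge1$ and choose $r\ge2$ with $i:=k^{r-1}\ge j$. The coefficient of $u^i$ in $K_{r-1}$ is at least a fixed power of $\kappa_k$. The coefficient of $u^j$ in $\kappa^i$ is at least $\kappa_1^j\kappa_0^{i-j}$. So the coefficient of $u^j$ in $K_r$ is at least some $c_j>0$ that does not depend on $n$.

For every $m\ge1$, the coefficient of $u^j$ in $K_r^m$ is then at least $c_jK_r(0)^{m-1}\ge c_j\kappa_0^m$. Expanding $K_L=K_{L-r}\circ K_r$ gives

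$$Q_Lh_j\ge c_jQ_{L-r}H_{L-r}(\kappa_0)=c_jQ_{L-r}\,\varepsilon_{L-r}.$$

Both $Q_l$ and $\varepsilon_l$ are non-increasing, so $h_j\ge c_j\varepsilon_L$ for $L\ge r$. Also $Q_L\le1-\kappa_0$. By Lemma 1(c), PAC-Bayes succeeds whenever

$$t_L+1/\varepsilon_L=o(n).\tag{13}$$

**(i)** Here $t_L$ is bounded, and $\varepsilon_L\ge K_L(\kappa_0)-K_L(0)\ge\kappa_0\kappa_1^L$. So (13) holds if $c<1/\log(1/\kappa_1)$. Lemmas 2(c) and 1(b) give failure if $C>4/(\nu Q_\infty)$.

**(ii)** By (11) and (12), $t_L+1/\varepsilon_L=O(L)$, which gives success. Suppose now that $L/n\to\infty$. If $\beta>0$, then eventually $t_L\ge2n$ and Lemma 1(a) applies. If $\beta=0$, Lemma 2(b) and (11) give $\omega=O(n/L)$, and Lemma 1(b) applies.

**(iii)** By (12), $t_L+1/\varepsilon_L=O(\sqrt L)$, which gives success. Failure follows from Theorem 1. ∎

### A.5 Proof of Lemma 3

**Existence.** Let $L\to\infty$ and $0\le\beta\to0$. By Lemma 2(b), the series $H_L/\varepsilon_L$ are bounded by $4/(\nu(1-|u|))$ on the complex unit disc. By Montel's theorem, every subsequence has a locally uniformly convergent subsequence. Its limit $A$ has non-negative coefficients, vanishes at $0$ and obeys the same bound.

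Fix $u\in[0,1)$. In the notation of Appendix A.3,

$$\frac{H_L(\kappa(u))-H_L(u)}{\varepsilon_L}=\frac{s_L-g(s_L)}{Q_L-g(Q_L)}.\tag{14}$$

The map $s\mapsto s-g(s)$ is non-decreasing, and $Q_{L+k}\le s_L\le Q_L$ for some $k\le4/(\nu(1-u))$. For $l\ge L$, concavity gives $Q_{l+1}-Q_{l+2}\ge g'(Q_L)(Q_l-Q_{l+1})$. Hence (14) lies between $g'(Q_L)^k$ and $1$. Since $Q_L\le Q_L^*\to0$, we have $g'(Q_L)=e^{-\beta}g_*'(Q_L)\to1$. So $A$ solves (5).

**Uniqueness.** Let $A$ be any solution as in the statement. Fix $u\in[0,\kappa_*(0)]$, and let $z_l$ and $u_l$ be the iterates of $\kappa_*$ at $0$ and at $u$. Then $z_l\le u_l\le z_{l+1}$, $A(z_l)=l$ and $A(u)=A(u_l)-A(z_l)$. Convexity of $A$ gives

$$\frac{u_l-z_l}{z_l-z_{l-1}}\le A(u)\le\frac{u_l-z_l}{z_{l+1}-z_l}.$$

The ratio of the two denominators tends to $\kappa_*'(1)=1$. This determines $A$ on $[0,\kappa_*(0)]$. That interval is non-trivial, because a non-affine generating function with mean one is positive at $0$. So $A$ is unique, and the whole sequence converges to it, coefficient by coefficient.

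**Positivity.** Since $A(z_l)=l$, the function $A$ is unbounded and has infinitely many positive coefficients. Given $j\ge1$, choose $i\ge j$ with $A_i>0$. Comparing coefficients in (5) gives $A_j\ge A_i\,\kappa_*'(0)^j\kappa_*(0)^{i-j}>0$. ∎

### A.6 Proof of Theorem 3

Set $(\lambda,\mu)=(0,\alpha\tau)$ in case (i), and $(\lambda,\mu)=(\bar\beta\tau/2,1/\bar\beta)$ in case (ii). In case (i), $n\varepsilon_L\to1/\mu$ by (11). In case (ii), the same limit follows from (12) and Assumption 2, because $Q_L\le e^{-\beta L}$ is exponentially small in $n$. With Lemmas 2(b) and 3, both cases satisfy

$$\sigma\to\infty,\qquad\frac{\log\sigma}n\to\lambda,\qquad nh_j\to\frac{A_j}\mu,\qquad nH_L(u)\le\frac C{1-u}.\tag{15}$$

Fix $\eta>0$. Let $\Psi_n(\eta)=-\frac1n\log Z(\eta)$ and $\ell_\eta(z)=-\log(1-a\Phi(-z))$. The function $\ell_\eta$ is Lipschitz with values in $[0,\eta]$. We will show that $\Psi_n(\eta)$ converges in probability to

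$$\Psi(\eta)=\min\Big\{\eta p_0,\ \inf_f\Big(\lambda+\frac\mu2\|f\|^2+\mathbb E\ell_\eta(yf(x))\Big)\Big\}.\tag{16}$$

**Step 1: replacing high degrees by white noise.** Fix $J\ge1$ and $\theta\in(0,1/2]$. Let $\Sigma$ be the covariance, on the sample, of the terms with $j>J$ in (4). Its diagonal is $1-O(1/n)$. For $u\in[0,1)$, (15) gives

$$n\sum_{j>J}h_ju^j\le u^{J/2}\,nH_L(\sqrt u)\le\frac{2Cu^{J/2}}{1-u}.$$

Let $\omega_J$ be the mean of the right-hand side at $u=|\langle x,x'\rangle|$. By Assumption 1 and dominated convergence, $\omega_J\to0$ as $J\to\infty$. With $I$ and $\zeta$ as in (7), Markov's inequality gives $\limsup_n\mathbb E\zeta\le\omega_J/\theta$.

Let $\Psi_{n,J,q}$ be the value of $\Psi_n(\eta)$ when the terms with $j>J$ are replaced by independent $\mathcal N(0,q)$ variables at the sample points. Discarding or restoring the losses outside $I$ changes $e^{-\eta nR}$ by a factor of at most $e^{\eta\zeta n}$. Applying (7) conditionally on $\xi,W_1,\dots,W_J$ therefore yields

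$$\Psi_{n,J,1+\theta}-2\theta-\eta\zeta\le\Psi_n(\eta)\le\Psi_{n,J,1-\theta}+2\theta+\eta\zeta.\tag{17}$$

**Step 2: a finite-dimensional integral.** Put $w_0=\sigma\xi$ and $w_j=\sqrt{h_j}W_j$ for $1\le j\le J$. Let $f_w$ be the polynomial with these coefficients. Integrating out the independent noise gives

$$e^{-n\Psi_{n,J,q}}=\pi_{\rm p}\big[e^{-nM_n(w)}\big],\qquad M_n(w)=\frac1n\sum_{i=1}^n\ell_\eta\big(y_if_w(x_i)/\sqrt q\big).$$

View $w_0$ as a point of the compact interval $[-\infty,\infty]$. Each bounded open interval has probability of order $1/\sigma$, and each half-line has probability tending to $1/2$. By (15), $w_0$ satisfies a large deviation principle at speed $n$, with rate $\lambda$ on $\mathbb R$ and $0$ at $\pm\infty$. The independent Gaussian vector $(w_1,\dots,w_J)$ satisfies one with rate $\frac\mu2\sum_j|w_j|^2/A_j$. Both rate functions have compact level sets, and the joint rate is their sum.

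The function $M(w)=\mathbb E\ell_\eta(yf_w(x)/\sqrt q)$ is bounded and continuous on the product space. At $w_0=\pm\infty$ it equals $\eta\,\mathbb P(y=\mp1)$. By the uniform law of large numbers, $M_n\to M$ almost surely, uniformly when $(w_1,\dots,w_J)$ ranges over a ball and $w_0$ over $[-\infty,\infty]$. The complement of a large enough ball has probability at most $e^{-2\eta n}$, while the integral is at least $e^{-\eta n}$. We may thus replace $M_n$ by $M$.

By Varadhan's lemma (Dembo and Zeitouni, 1998, Theorem 4.3.1), $\Psi_{n,J,q}$ converges to the infimum of $M$ plus the rate function. After rescaling $w$ by $\sqrt q$, this limit is

$$\Psi_{J,q}=\min\Big\{\eta p_0,\ \inf_w\Big(\lambda+\frac{q\mu}2\sum_{j=1}^J\frac{|w_j|^2}{A_j}+\mathbb E\ell_\eta(yf_w(x))\Big)\Big\}.$$

All terms are non-negative and $\Psi_{J,1}\le\eta$, so $|\Psi_{J,q}-\Psi_{J,1}|\le|q-1|\eta$. Moreover, $\Psi_{J,1}$ decreases to $\Psi(\eta)$ as $J\to\infty$. In (17), let $n\to\infty$, then $J\to\infty$, then $\theta\to0$. This proves convergence to (16).

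**Step 3: optimising over $\eta$.** By (3), $G_n=\inf_\eta U_n(\eta)$, where $U_n(\eta)=(1-e^{-\Psi_n(\eta)})/(1-e^{-\eta})$. The numerator is non-decreasing, concave and zero at $\eta=0$. Hence

$$U_n(\eta)\ge\frac{1-e^{-\eta'}}{1-e^{-\eta}}\,U_n(\eta')\quad(\eta\ge\eta'),\qquad U_n(\eta)\ge\frac{1-e^{-\eta'}}{\eta'}\,U_n(\eta')\quad(\eta\le\eta').$$

For every $\epsilon>0$ there is therefore a finite grid, independent of $n$ and of the sample, with $G_n\ge(1-\epsilon)\min_{\rm grid}U_n$. Together with pointwise convergence, this gives

$$G_n\to\inf_{\eta>0}\frac{1-e^{-\Psi(\eta)}}{1-e^{-\eta}}$$

in probability. The first branch of (16) contributes $\inf_\eta(1-e^{-\eta p_0})/(1-e^{-\eta})=p_0$. The second contributes $\inf_fV(f,\lambda+\mu\|f\|^2/2)$. ∎

### A.7 Proof of Corollary 1

**Positivity of $\tau_c$.** Since $p_*<p_0$, some polynomial $f$ has $\mathbb E\Phi(-yf(x))<p_0$. Differentiating at $a=0$ shows that $\Lambda(a,f)>0$ for small $a$. Inequality (18) below ensures that $\|f\|>0$.

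**Upper bound on $\tau_c$.** Let $f$ have coefficients $(w_j)$. We use $\log(1+z)\le z$, the inequality $p_0\le\mathbb E\Phi(-yw_0)$, and the Lipschitz constant of $\Phi$. These give

$$\Lambda(a,f)\le2\big(p_0-\mathbb E\Phi(-yf(x))\big)_+\le\sqrt{2/\pi}\;\mathbb E|f(x)-w_0|.$$

Let $S(x)$ be the sign of $f(x)-w_0$. Then $|\mathbb E[S(x)x^{\otimes j}]|^2\le\mathbb E|\langle x,x'\rangle|^j$. By the Cauchy–Schwarz inequality,

$$\mathbb E|f(x)-w_0|=\sum_{j\ge1}\big\langle w_j,\mathbb E[S(x)x^{\otimes j}]\big\rangle\le\Big(\sum_{j\ge1}\frac{|w_j|^2}{A_j}\Big)^{1/2}\big(\mathbb EA(|\langle x,x'\rangle|)\big)^{1/2}.$$

Taking the infimum over the representations of $f$,

$$\Lambda(a,f)\le\Big(\frac2\pi\,\mathbb EA(|\langle x,x'\rangle|)\Big)^{1/2}\|f\|.\tag{18}$$

The expectation is at most $4\mathcal E/\nu$ by Lemma 3.

**Balanced classes.** Take $w_0=0$ and $w_j=A_j\mathbb E[yx^{\otimes j}]$ for $j\le J$. Put $m_J=\sum_{j\le J}A_j|\mathbb E[yx^{\otimes j}]|^2$. Then $\mathbb E[yf(x)]=m_J$ and $\|f\|\le\sqrt{m_J}$. As $\epsilon\downarrow0$,

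$$\frac{\Lambda(a,\epsilon f)}\epsilon\to\frac{a\,m_J}{(1-a/2)\sqrt{2\pi}}.$$

Letting $a\uparrow1$ gives $\tau_c\ge2m_J/\pi$. Finally, $m_J\to\mathbb E[yy'A(\langle x,x'\rangle)]$ as $J\to\infty$.

**The transition.** By definition, $V(f,c)<p_0$ exactly when $c<\Lambda(a,f)$ for some $a$. For $\|f\|>0$, the penalty in Theorem 3(ii) has minimum $\sqrt\tau\|f\|$, attained at $\bar\beta=\|f\|/\sqrt\tau$. By (18), polynomials with $\|f\|=0$ give no gain. So the limit in Theorem 3(ii) is below $p_0$ for some $\bar\beta$ if and only if $\tau<\tau_c$. This proves (i).

For (ii), it suffices to consider subsequences along which $n\beta$ has a limit in $[-\infty,\infty]$.

- If the limit is positive and finite, Theorem 3(ii) gives $G_n\to p_0$.
- If it is $+\infty$, then eventually $t_L\ge\beta L\ge2n$, and Lemma 1(a) applies.
- If it is at most zero, then $t_L\le\max\{\beta,0\}L+t_L^*=o(n)$. Here we use (12) for $\beta\ge0$, and $g\ge g_*$ for $\beta<0$. Lemma 2(a) gives $\omega\to0$, and Lemma 1(b) applies. ∎

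### A.8 Proof of Proposition 2

Put $\epsilon=L^{-2}$. The kernel is $\Xi\circ K_2^*$, where $\Xi(u)=1-g_*^{\circ(L-2)}(\epsilon(1-u))$ is a generating function. For ReLU, $g_*'(s)=1-\arccos(1-s)/\pi\ge1-\sqrt s$. The iterates of $g_*$ at $\epsilon$ stay below $\epsilon$, so for $L\ge2$,

$$\Xi'(0)\ge\epsilon(1-1/L)^L\ge\epsilon/4.$$

Every coefficient $k_j$ of $K_2^*$ is positive, because $\kappa_*$ is not a polynomial and its first two coefficients are positive. We have $Q_Lh_j\ge\epsilon k_j/4$ and $Q_L\le\epsilon$. Hence $h_j\ge k_j/4$ and $t_L=2\log L+O(1)$. Lemma 1(c) gives success when $\log L=o(n)$.

For arbitrary bias variances $v_l$, layer $l$ acts through $(1-v_l)g_*\le g_*$. Thus $Q_L\le Q_L^*=O(L^{-2})$ by (11). If $(\log L)/n\to\infty$, then eventually $t_L\ge2n$, and Lemma 1(a) gives failure. ∎
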